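# The generator of diffusion maps by integration by parts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Coifman and Lafon that identifies the small-scale limit of density-normalized random walks on a compact submanifold of $\mathbb R^n$, with or without boundary. The proof uses the trapezoidal rule, the divergence theorem and the leading-order behavior of an approximate identity. It needs no normal coordinates, no curvature terms and no expansion near the boundary. The same argument yields the convergence of the iterated walk to the heat semigroup, as well as error bounds.

*Keywords:* Diffusion maps; Graph Laplacian; Laplace–Beltrami operator; Neumann condition; Commutator lemma

## 1. Introduction

Many methods of data analysis replace a cloud of points by a weighted graph and study a random walk on it. When the points lie on a submanifold, the walk is interpreted through the differential operator that it approximates at small scales. For uniformly distributed points this is the Laplace–Beltrami operator, a fact that underlies Laplacian eigenmaps [2]. Coifman and Lafon [1, Theorem 2], extending [3], determined the limit for a general density, for a one-parameter family of normalizations, and in the presence of a boundary.

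Their proof rests on asymptotic expansions. Normal coordinates are compared with projections on the tangent space, the distance and the volume element are expanded, and a second-order formula for the kernel operator follows. A different expansion, obtained by slicing and symmetrizing the domain, is used near the boundary. Both are then carried through two normalizations [1, Lemmas 6–9 and Proposition 10].

Much of the later work follows this pattern. Hein, Audibert and von Luxburg [4] treat interior points of possibly noncompact manifolds. Ting, Huang and Jordan [5] compute the drift and diffusion terms in normal coordinates for more general kernels, and Xu [6] replaces the squared distance by a symmetric divergence. Vaughn, Berry and Antil [7] use semigeodesic coordinates to obtain expansions up to the boundary. For Euclidean domains, without a density, Abels and Hurm [8] prove $L^2$ convergence at the optimal rate by means of the Fourier transform, reflection and localization.

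The work closest to ours is the point integral method of Li, Shi and Sun [9,10], from which we borrow the idea of applying Green's formula to a primitive of the kernel. The consistency proof in [10] splits the error into four terms in local parametrizations and isolates a boundary integral. It concerns the operator without density normalization. Our other borrowed tool is the commutator lemma of Friedrichs [11] (see also [12]), and we prove the version that we need.

The contribution of this paper is to combine these tools through a single vector field, the gradient of the test function. The trapezoidal rule expresses the generator by derivatives along this field, and the commutator lemma controls these derivatives, including that of the normalizing density. The field is tangent to the boundary, so no boundary term appears. To our knowledge, this route to the theorem is new.

Section 2 recalls the construction and states the results, and Section 3 explains the idea. The complete proof of the theorem is Appendix A. Appendix B proves two complements, on the heat kernel and on the size of the error.

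## 2. Anisotropic diffusions on a submanifold

Let $\mathcal M$ be a compact $C^\infty$ submanifold of $\mathbb R^n$ of dimension $d\geqslant1$, with smooth and possibly empty boundary. We write $\mathrm dy$ for its volume element, $\nabla$ for its gradient, viewed as a vector of $\mathbb R^n$, and $\Delta=-\operatorname{div}\nabla$. The span of the first $K+1$ Neumann eigenfunctions of $\Delta$ is denoted by $E_K$. The density $q$ is positive and belongs to $C^1(\mathcal M)$. The letters $C,c$ denote positive constants that do not depend on $\varepsilon$ or on the points considered.

### 2.1. Construction of the diffusions

A function $g$ on $[0,\infty)$ is called *decaying* if $|g(s)|\leqslant Ce^{-cs}$. Let $h\geqslant0$ be of class $C^1$, with $h$ and $h'$ decaying. As in [1], it is scaled so that

$$\int_{\mathbb R^d}h(\|z\|^2)\,\mathrm dz=1,\qquad \int_{\mathbb R^d}z_1^2\,h(\|z\|^2)\,\mathrm dz=2. \tag{1}$$

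The differentiability of $h$ is implicit in [1], where the proof of Lemma 8 expands $h$ with a second-order remainder and integrates $h'$ against polynomials. In [6] the hypothesis is spelled out as the decay of $h$, $h'$ and $h''$. We need one derivative less.

For $\alpha\in\mathbb R$ and small $\varepsilon>0$, the walk is built in three steps.

1. Form the kernel and the density estimate
$$h_\varepsilon(x,y)=\varepsilon^{-d/2}h\Big(\frac{\|x-y\|^2}{\varepsilon}\Big),\qquad q_\varepsilon(x)=\int_{\mathcal M}h_\varepsilon(x,y)q(y)\,\mathrm dy.$$
2. Set $k_\varepsilon^{(\alpha)}(x,y)=h_\varepsilon(x,y)\,q_\varepsilon(x)^{-\alpha}q_\varepsilon(y)^{-\alpha}$.
3. Define the transition operator and its generator by
$$P_{\varepsilon,\alpha}f(x)=\frac{\int_{\mathcal M}k_\varepsilon^{(\alpha)}(x,y)f(y)q(y)\,\mathrm dy}{\int_{\mathcal M}k_\varepsilon^{(\alpha)}(x,y)q(y)\,\mathrm dy},\qquad L_{\varepsilon,\alpha}=\frac{I-P_{\varepsilon,\alpha}}{\varepsilon}.$$

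The factor $\varepsilon^{-d/2}$ cancels in the last step, so these are the operators of [1].

### 2.2. The limit of the generator

For continuous functions on $\mathcal M$, we write $u_\varepsilon\rightsquigarrow u$ if

- the $u_\varepsilon$ are uniformly bounded on all of $\mathcal M$ for small $\varepsilon$, and
- $u_\varepsilon\to u$ uniformly on compact subsets of $\mathcal M\setminus\partial\mathcal M$ as $\varepsilon\to0$.

This relation is preserved by sums and products, and by real powers of families bounded below by a positive constant. By dominated convergence, it implies convergence in $L^p(\mathcal M)$ for $1\leqslant p<\infty$.

**Theorem 1** (Coifman–Lafon). *Let $\alpha\in\mathbb R$ and $w=q^{1-\alpha}$. If $f\in C^2(\mathcal M)$ has zero normal derivative on $\partial\mathcal M$, then*

$$L_{\varepsilon,\alpha}f\rightsquigarrow\Delta_\alpha f:=\Delta f-\frac{2\langle\nabla w,\nabla f\rangle}{w}.$$

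*In particular, if $q\in C^2(\mathcal M)$, then for every $K$ and every $f\in E_K$,*

$$\lim_{\varepsilon\to0}L_{\varepsilon,\alpha}f=\frac{\Delta(fq^{1-\alpha})}{q^{1-\alpha}}-\frac{\Delta(q^{1-\alpha})}{q^{1-\alpha}}f\quad\text{in }L^2(\mathcal M). \tag{2}$$

Statement (2) is Theorem 2 of [1]. Since $E_K$ has finite dimension, the limit is uniform on its unit ball. The substitution $\phi=wf$ conjugates $\Delta_\alpha$ to the Schrödinger operator $\Delta-(\Delta w)/w$.

### 2.3. Approximation of the heat kernel

Iterating the walk gives the semigroup of $\Delta_\alpha$ with Neumann conditions. For $\alpha=1$ we have $w=1$ and $\Delta_\alpha=\Delta$, and the next statement is Proposition 3 of [1].

**Proposition 2.** *If $w$ is smooth, then for all $t>0$ and $u\in L^2(\mathcal M)$,*

$$\lim_{\varepsilon\to0}P_{\varepsilon,\alpha}^{\lfloor t/\varepsilon\rfloor}u=e^{-t\Delta_\alpha}u\quad\text{in }L^2(\mathcal M).$$

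### 2.4. Size of the error

The theorem in [1] states no rate, but its proof contains error estimates. Our method gives such estimates too. Let $b(x)$ be the Euclidean distance from $x$ to $\partial\mathcal M$, with $b=\infty$ if the boundary is empty.

**Proposition 3.** *In Theorem 1, suppose also that $f$ is smooth, that $q\in C^3$, and that $h\in C^2$ with $h''$ decaying. Then, for small $\varepsilon$ and all $x\in\mathcal M$,*

$$|L_{\varepsilon,\alpha}f(x)-\Delta_\alpha f(x)|\leqslant C\big(\varepsilon+e^{-b(x)/\sqrt\varepsilon}\big).$$

Thus the error is $\mathcal O(1)$ everywhere, and it is $\mathcal O(\varepsilon)$ where $b\geqslant\varepsilon^\gamma$ for a fixed $\gamma<1/2$. These are the two pointwise estimates in [1]. Since $\{b\leqslant s\}$ has volume $\mathcal O(s)$, the error in $L^p$ is $\mathcal O(\varepsilon^{1/(2p)})$.

This exponent cannot be improved in general (compare [8, Remark 3.4]). Take $\mathcal M=[0,\pi]$, $q$ constant, $\alpha=0$, $h(s)=(4\pi)^{-1/2}e^{-s/4}$ and $f=\cos$. For $x=\sqrt\varepsilon\,\tau$ and $y=\sqrt\varepsilon(\tau+z)$ we have $(f(x)-f(y))/\varepsilon\to\tau z+z^2/2$. By dominated convergence,

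$$(L_{\varepsilon,0}f-\Delta f)(\sqrt\varepsilon\,\tau)\longrightarrow\frac{\tau e^{-\tau^2/4}}{\int_{-\tau}^\infty e^{-z^2/4}\,\mathrm dz}>0\qquad(\tau>0).$$

By Fatou's lemma, the $L^p$ error is at least $c\,\varepsilon^{1/(2p)}$. The remainder $\mathcal O(\varepsilon^\gamma)$, $\gamma<1/2$, at the end of the proof of [1, Proposition 10] is therefore valid in $L^1$, whereas in $L^2$ the correct order is $\varepsilon^{1/4}$. This does not affect the limit (2).

## 3. Differentiating along the gradient

Two things make Theorem 1 delicate. First, the increment $f(y)-f(x)$ is of order $\sqrt\varepsilon$ but is divided by $\varepsilon$, so a cancellation has to be found. Second, $q_\varepsilon$ drops to about $q/2$ across a boundary layer of width $\sqrt\varepsilon$, so the normalizing weights have large gradients there.

Both are handled by the derivative $Xu=\langle\nabla f,\nabla u\rangle$. Let $X_x$ and $X_y$ denote its action on the two variables of a kernel. Then

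$$(X_y\pm X_x)\|y-x\|^2=2\langle y-x,\nabla f(y)\mp\nabla f(x)\rangle. \tag{3}$$

With the lower signs, the right-hand side is four times the trapezoidal approximation of $f(y)-f(x)$. Up to a negligible error, $h_\varepsilon(x,y)(f(y)-f(x))/\varepsilon$ is therefore a derivative of another kernel, and it can be integrated by parts.

With the upper signs, the right-hand side is quadratic in $y-x$. This makes $X$ commute asymptotically with smoothing. In particular $Xq_\varepsilon$ stays bounded up to the boundary, and it is the only derivative of $q_\varepsilon$ that occurs.

After these two steps, each remaining integral is needed only to leading order, where $\mathcal M$ can be replaced by its tangent space.

## 4. Conclusion

The limit of the diffusion maps generator follows from the two choices of sign in (3). The curvature potential, which is computed in [1] and then cancels, never arises. The Neumann condition serves only to remove the boundary term from the divergence theorem. The proof uses two derivatives of $f$ and one of $q$, which are exactly those that appear in $\Delta_\alpha f$.

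## Appendix A. Limit of the generator

We first compute the leading term of a kernel integral, then deduce the commutator lemma, and finally prove Theorem 1. For a continuous decaying function $g$, set

$$g_\varepsilon(x,y)=\varepsilon^{-d/2}g\Big(\frac{\|x-y\|^2}{\varepsilon}\Big),\qquad g_\varepsilon[u](x)=\int_{\mathcal M}g_\varepsilon(x,y)u(y)\,\mathrm dy.$$

The kernel built in this way from $g'$ is written $g'_\varepsilon$.

**Lemma 4.** *Let $j\in\{0,2\}$, and let $A_x$ be a homogeneous polynomial of degree $j$ on $\mathbb R^n$ that depends continuously on $x\in\mathcal M$. Let $a$ be continuous on $\mathcal M\times\mathcal M$, with $a(x,y)=A_x(y-x)+o(\|y-x\|^j)$ uniformly as $\|y-x\|\to0$. If $u_\varepsilon\rightsquigarrow u$, then*

$$\varepsilon^{-j/2}\int_{\mathcal M}g_\varepsilon(x,y)a(x,y)u_\varepsilon(y)\,\mathrm dy\rightsquigarrow u(x)\int_{T_x\mathcal M}g(\|z\|^2)A_x(z)\,\mathrm dz. \tag{A.1}$$

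*In particular, $g_\varepsilon[u_\varepsilon]\rightsquigarrow u\int_{\mathbb R^d}g(\|z\|^2)\,\mathrm dz$. Moreover, $h_\varepsilon[1]\geqslant1/4$ on $\mathcal M$ for small $\varepsilon$.*

**Proof.** By compactness, it suffices to consider sequences $\varepsilon\to0$, $x\to x_0\in\mathcal M$, and to show three things: the left-hand side of (A.1) stays bounded; it tends to the right-hand side at $x_0$ if $x_0\notin\partial\mathcal M$; and $\liminf h_\varepsilon[1](x)\geqslant1/2$.

Let $\varphi:U\to\mathcal M$ be any smooth bi-Lipschitz parametrization of a neighborhood of $x_0=\varphi(v_0)$, with $U$ convex and relatively open in the half-space $\{v_d\geqslant0\}$. Let $J$ be its Jacobian. Since $g$ is decaying, the points outside $\varphi(U)$ contribute $o(1)$. With $x=\varphi(v)$ and $y=\varphi(v+\sqrt\varepsilon z)$, the rest of the integral is

$$\int_{\{z:\ v+\sqrt\varepsilon z\in U\}}g\Big(\frac{\|y-x\|^2}{\varepsilon}\Big)\frac{a(x,y)}{\varepsilon^{j/2}}\,u_\varepsilon(y)\,J(v+\sqrt\varepsilon z)\,\mathrm dz.$$

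The integrand is dominated by $C\|z\|^je^{-c\|z\|^2}$, which proves boundedness.

If a fixed $z$ eventually lies in the domain of integration, then $(y-x)/\sqrt\varepsilon\to D\varphi(v_0)z$. The linear map $D\varphi(v_0)$ carries $J(v_0)\,\mathrm dz$ to Lebesgue measure on $T_{x_0}\mathcal M$. When $x_0\notin\partial\mathcal M$, every $z$ eventually lies in the domain and $u_\varepsilon(y)\to u(x_0)$, so dominated convergence gives the required limit.

For any $x_0$, every $z$ with $z_d>0$ eventually lies in the domain. By Fatou's lemma, $\liminf h_\varepsilon[1](x)$ is at least the integral of $h(\|z\|^2)$ over a half-space, which is $1/2$. □

Now fix $f$ as in Theorem 1. It has a compactly supported extension $F\in C^2(\mathbb R^n)$ whose Euclidean gradient equals $\nabla f$ on $\mathcal M$. To obtain one, prolong $\mathcal M$ and $f$ slightly across the boundary, make the function constant along the normal fibers of a tubular neighborhood, and multiply by a cutoff equal to 1 near $\mathcal M$.

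Let $S_x$ be the Hessian matrix of $F$ at $x$. Taylor's formula in $\mathbb R^n$ gives, uniformly for $x,y\in\mathcal M$,

$$Q(x,y):=\langle y-x,\nabla f(y)-\nabla f(x)\rangle=\langle y-x,S_x(y-x)\rangle+o(\|y-x\|^2), \tag{A.2}$$

$$R(x,y):=f(y)-f(x)-\tfrac12\langle y-x,\nabla f(y)+\nabla f(x)\rangle=o(\|y-x\|^2). \tag{A.3}$$

If $e_1,\dots,e_d$ is an orthonormal basis of $T_x\mathcal M$, then $\sum_i\langle e_i,S_xe_i\rangle=\operatorname{div}\nabla f(x)=-\Delta f(x)$.

Let $g$ be of class $C^1$, with $g$ and $g'$ decaying, and recall that $Xu=\langle\nabla f,\nabla u\rangle$. By the Neumann condition, the vector field $g_\varepsilon(x,\cdot)\,u\,\nabla f$ has no flux through $\partial\mathcal M$. The divergence theorem therefore gives, for $u\in C^1(\mathcal M)$ and every $x\in\mathcal M$,

$$-\int_{\mathcal M}X_yg_\varepsilon(x,y)\,u(y)\,\mathrm dy=g_\varepsilon[Xu-u\Delta f](x). \tag{A.4}$$

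Integration by parts in $\mathbb R^d$ gives

$$\int_{\mathbb R^d}2g'(\|z\|^2)\,z_iz_k\,\mathrm dz=-\delta_{ik}\int_{\mathbb R^d}g(\|z\|^2)\,\mathrm dz. \tag{A.5}$$

**Lemma 5.** *Let $g$ be as above, with $\int_{\mathbb R^d}g(\|z\|^2)\,\mathrm dz=1$. If $u_\varepsilon,u\in C^1(\mathcal M)$ satisfy $u_\varepsilon\rightsquigarrow u$ and $Xu_\varepsilon\rightsquigarrow Xu$, then $X(g_\varepsilon[u_\varepsilon])\rightsquigarrow Xu$.*

**Proof.** By (3) with the upper signs, $X_xg_\varepsilon=-X_yg_\varepsilon+\frac2\varepsilon g'_\varepsilon Q$. Differentiating under the integral sign and using (A.4), we get

$$X(g_\varepsilon[u_\varepsilon])(x)=g_\varepsilon[Xu_\varepsilon-u_\varepsilon\Delta f](x)+\frac2\varepsilon\int_{\mathcal M}g'_\varepsilon(x,y)Q(x,y)u_\varepsilon(y)\,\mathrm dy.$$

Lemma 4 applies to both terms. The limit of the first is $Xu-u\Delta f$. By (A.2) and (A.5), the limit of the second is

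$$u(x)\int_{T_x\mathcal M}2g'(\|z\|^2)\langle z,S_xz\rangle\,\mathrm dz=-u(x)\sum_{i=1}^d\langle e_i,S_xe_i\rangle=u(x)\Delta f(x).$$

The two limits add up to $Xu$. □

**Proof of Theorem 1.** Put $w_\varepsilon=q\,q_\varepsilon^{-\alpha}$. The factor $q_\varepsilon(x)^{-\alpha}$ cancels in $P_{\varepsilon,\alpha}$, so that

$$L_{\varepsilon,\alpha}f=-\frac{N_\varepsilon}{h_\varepsilon[w_\varepsilon]},\qquad N_\varepsilon(x)=\frac1\varepsilon\int_{\mathcal M}h_\varepsilon(x,y)\big(f(y)-f(x)\big)w_\varepsilon(y)\,\mathrm dy.$$

We begin with the weights. Since $q_\varepsilon=h_\varepsilon[q]$, Lemma 4 gives $q_\varepsilon\rightsquigarrow q$ and $q_\varepsilon\geqslant\frac14\min q$, and Lemma 5 gives $Xq_\varepsilon\rightsquigarrow Xq$. Hence $w_\varepsilon\geqslant c$, and

$$w_\varepsilon\rightsquigarrow w,\qquad Xw_\varepsilon=q_\varepsilon^{-\alpha}Xq-\alpha\,q\,q_\varepsilon^{-\alpha-1}Xq_\varepsilon\rightsquigarrow Xw.$$

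By Lemma 4 again, $h_\varepsilon[w_\varepsilon]\rightsquigarrow w$ and $h_\varepsilon[w_\varepsilon]\geqslant c/4$.

For the numerator, let $H(s)=\frac14\int_s^\infty h$. Both $H$ and $H'=-h/4$ are decaying, and $\int_{\mathbb R^d}H(\|z\|^2)\,\mathrm dz=1$ by (A.5) and (1). By (3) with the lower signs,

$$(X_x-X_y)H_\varepsilon=\frac{h_\varepsilon}{2\varepsilon}\langle y-x,\nabla f(y)+\nabla f(x)\rangle=\frac{h_\varepsilon}{\varepsilon}\big(f(y)-f(x)-R(x,y)\big).$$

Multiplying by $w_\varepsilon(y)$, integrating and using (A.4), we obtain the exact identity

$$N_\varepsilon=X(H_\varepsilon[w_\varepsilon])+H_\varepsilon[Xw_\varepsilon-w_\varepsilon\Delta f]+\frac1\varepsilon\int_{\mathcal M}h_\varepsilon(\cdot,y)R(\cdot,y)w_\varepsilon(y)\,\mathrm dy.$$

In the sense of $\rightsquigarrow$, the first term tends to $Xw$ by Lemma 5. The second tends to $Xw-w\Delta f$ by Lemma 4. The third tends to $0$ by (A.3) and Lemma 4 with $j=2$ and $A_x=0$. Therefore

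$$L_{\varepsilon,\alpha}f\rightsquigarrow\frac{w\Delta f-2Xw}{w}=\Delta_\alpha f.$$

Finally, the elements of $E_K$ are smooth and satisfy the Neumann condition. For $q\in C^2$ we have $\Delta(fw)-f\Delta w=w\Delta f-2Xw$, which gives (2). □

## Appendix B. Heat kernel and error bounds

Nothing in this appendix is needed for Theorem 1. The first proof is the classical argument from consistency and stability (see [13]).

**Proof of Proposition 2.** Write $P=P_{\varepsilon,\alpha}$. As $h_\varepsilon$ is symmetric, the measure $w_\varepsilon\,h_\varepsilon[w_\varepsilon]\,\mathrm dx$ is invariant under $P$. By Jensen's inequality, $P$ is a contraction on the corresponding $L^2$ space. The density of this measure lies between two positive constants, so $\|P^i\|\leqslant C$ on $L^2(\mathcal M)$ for all $i\geqslant0$ and small $\varepsilon$.

By standard elliptic theory, the Neumann eigenfunctions of $\Delta_\alpha=-w^{-2}\operatorname{div}(w^2\nabla\,\cdot\,)$ are smooth and span a dense subspace of $L^2(\mathcal M)$. It is thus enough to treat one such eigenfunction $\phi$, with eigenvalue $\lambda\geqslant0$. For $m=\lfloor t/\varepsilon\rfloor$,

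$$P^m\phi-(1-\varepsilon\lambda)^m\phi=-\varepsilon\sum_{i=0}^{m-1}(1-\varepsilon\lambda)^{m-1-i}P^i(L_{\varepsilon,\alpha}\phi-\lambda\phi).$$

When $\varepsilon\lambda\leqslant1$, the right-hand side has norm at most $Ct\,\|L_{\varepsilon,\alpha}\phi-\lambda\phi\|_{L^2}$, which tends to $0$ by Theorem 1. Since $(1-\varepsilon\lambda)^m\to e^{-t\lambda}$, the result follows. □

**Proof of Proposition 3.** Let $\rho_\varepsilon=\varepsilon+e^{-b/\sqrt\varepsilon}$, and write $u_\varepsilon\approx u$ if $u\in C^2(\mathcal M)$ and $|u_\varepsilon-u|\leqslant C\rho_\varepsilon$. This relation has the same stability properties as $\rightsquigarrow$ under sums, products and powers.

The proofs of Lemma 5 and Theorem 1 use only these properties and Lemma 4. That lemma is applied with $g\in\{h,h',H,H'\}$ and $a\in\{1,Q,R\}$. Under the present hypotheses, each such $g$ is $C^1$ with decaying derivative, each $a$ is smooth, and all the limits are $C^2$. It therefore suffices to prove (A.1) for these $g$ and $a$, with $\approx$ in place of $\rightsquigarrow$ in both hypothesis and conclusion.

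Since $b$ is 1-Lipschitz or identically infinite, $\rho_\varepsilon(y)\leqslant e^{\|y-x\|/\sqrt\varepsilon}\rho_\varepsilon(x)$. The exponential factor is absorbed by the decay of $g$. By the boundedness in Lemma 4, replacing $u_\varepsilon$ by $u$ changes the integral by $\mathcal O(\rho_\varepsilon(x))$.

By compactness, there is $r_0>0$ such that, for each $x\in\mathcal M$, the prolonged manifold contains a graph

$$y=x+v+\psi(v),\qquad v\in T_x\mathcal M,\quad\|v\|<r_0,\quad\psi(v)\perp T_x\mathcal M,$$

which covers $\mathcal M\cap B(x,r_0)$. Here $\|\psi(v)\|\leqslant\|v\|$, $D\psi(0)=0$, and the derivatives of $\psi$ are bounded uniformly in $x$.

Let $r=\min(r_0,b(x)/2)$. The part of the graph over $\|v\|<r$ is connected and misses $\partial\mathcal M$, so it lies in $\mathcal M$. The other points of $\mathcal M$ satisfy $\|y-x\|\geqslant r$, and they contribute $\mathcal O(e^{-cr^2/\varepsilon})=\mathcal O(\rho_\varepsilon(x))$.

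On this part of the graph, put $v=\sqrt\varepsilon z$. Because $\psi(v)$ is orthogonal to $T_x\mathcal M$,

$$\mathrm dy=\varepsilon^{d/2}\big(1+\mathcal O(\varepsilon\|z\|^2)\big)\,\mathrm dz,\qquad0\leqslant\frac{\|y-x\|^2}{\varepsilon}-\|z\|^2\leqslant C\varepsilon\|z\|^4.$$

Taylor's formula, applied to $a$ and to $u$, gives

$$\varepsilon^{-j/2}a(x,y)u(y)=u(x)A_x(z)+\sqrt\varepsilon\,B_x(z)+\mathcal O(\varepsilon\|z\|^{j+2}),$$

where $B_x$ is a homogeneous polynomial of odd degree $j+1$. Using the decay of $g$ and $g'$, we find that the integral over this part equals

$$\int_{\|z\|<r/\sqrt\varepsilon}g(\|z\|^2)\big(u(x)A_x(z)+\sqrt\varepsilon\,B_x(z)\big)\,\mathrm dz+\mathcal O(\varepsilon).$$

The odd term integrates to zero. Extending the remaining integral to all of $T_x\mathcal M$ costs another $\mathcal O(e^{-cr^2/\varepsilon})$, which completes the proof. □
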